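# Natural Rootfinding at a Multiple Root

Claude

*Autonomous unpublished manuscript*

Keywords: natural rootfinding procedure, multiple root, iterated least squares, cluster point property, Robbins-Monro algorithm

## ABSTRACT

An unknown function $f$ is observed with noise of variance $\sigma^2$, and each observation is taken at the root of the least squares line through the earlier ones. We ask what this procedure does at a root $x^*$ of multiplicity $p\ge2$, where the tangent line vanishes identically. We prove that, almost surely on the event of convergence to $x^*$, the settings $X_n$ eventually stay on one side of the root and obey the nonrandom law

$$\frac{n\,f(X_n)^2}{\log n}\ \to\ \frac{\sigma^2}{4}\Big(1-\frac1p\Big).$$

The settings also determine $p$, and an explicit extrapolation locates the root with error $o(n^{-1/(2p)})$. Nothing is tuned, and neither $p$, $\sigma$ nor the orientation of $f$ is used. For a unique root of odd multiplicity, convergence has probability one under a condition on the law of the random guesses. With a restart rule and a positive noise density, it has probability one for every $p\ge2$, including roots at which $f$ does not change sign.

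## 1 Introduction

A natural rootfinding procedure, in the sense of Simon (1998), fits a function to all past simulation output and runs the next simulation at a root of the fit. If the fit has no root in the search region, the next setting is guessed at random. Simon proves convergence for estimators with the "cluster point property". He conjectures that least squares estimators have this property under suitable conditions, even when the model is wrong, and illustrates the difficulty with straight lines. Elsewhere he names $f(x)=x^3$ as a function on which the algorithm of Robbins and Monro (1951) can misbehave.

These two examples together suggest a question. At a simple root a fitted line can imitate the tangent. At the root of $x^3$ the tangent is identically zero, and the procedure divides by a slope that ought to vanish. Does it still converge, and if so, what sets its speed?

Sampling at the root of a fitted line goes back to Anderson and Taylor (1976). Lai and Robbins (1979, 1981, 1982) studied this rule and modifications with truncated slope estimates, and Wu (1986) and Ying and Wu (1997) studied likelihood versions. The rate theorems in this literature assume a nonzero derivative at the root. Recent work of Liu (2026) treats unmodified least squares feedback for a correctly specified linear system with nonzero gain.

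At a sign-changing root of order $p>1$, Robbins-Monro with gains $1/n$ has error of order $(\log n)^{-1/(p-1)}$ (Ljung, Pflug and Walk (1992)). The best adaptive result we know is due to Yu, Banerjee and Ritov (2026). Their bisection method has error $O((\log^3n/n)^{1/(2p)})$ with a prescribed probability, and they give a minimax lower bound of order $n^{-1/(2p)}$. The method requires a sign change of known orientation and a known bound on the noise. Their function class is larger than ours, and their bounds are nonasymptotic.

We show that the error of the straight-line procedure is almost surely asymptotic to an explicit multiple of $(\log n/n)^{1/(2p)}$. Its size is nonrandom to first order, so the leading term can be removed. The resulting estimate has error $o(n^{-1/(2p)})$ for each fixed $f$ in our class, which is compatible with a worst-case lower bound. Even multiplicities are included, although sign tests cannot bracket such roots. As a by-product we obtain the cluster point property for least squares lines in these settings.

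Section 2 contains the model and some identities. In section 3 we find the scale of the design, reduce the dynamics to three quadratic differential equations with an explicit Lyapunov function, and prove the limit law. Section 4 gives conditions for convergence with probability one, and section 5 discusses the results.

## 2 A Framework for Rootfinding with Straight Lines

Let $f$ be continuous on $B=[a_-,a_+]$. Suppose that for an interior point $x^*$, an integer $p\ge2$ and some $\kappa\ne0$,

$$f(x)=\kappa(x-x^*)^p\,\big(1+O(|x-x^*|)\big)\qquad\text{as } x\to x^*. \tag{2.1}$$

The $n$th simulation returns $Y_n=f(X_n)+\varepsilon_n$. The $\varepsilon_n$ are i.i.d. with mean zero and variance $\sigma^2>0$, and $Ee^{t|\varepsilon_1|}<\infty$ for some $t>0$. A "guess" is an independent draw from a law $\nu$ with a positive density on $B$.

**Definition 1** *The straight-line procedure guesses $X_1$ and $X_2$. For $n\ge2$ let $h_n(x)=\bar Y_n+b_n(x-\bar X_n)$ be the least squares line, and let $x_n$ be its root on the real line, with $x_n=\infty$ if $b_n=0$. If $x_n\in B$ then $X_{n+1}=x_n$ and the step is "assigned". Otherwise $X_{n+1}$ is guessed.*

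Let $\mathcal G$ be the set of guessed indices, $m_n$ their number up to $n$, and $\mathcal F_n$ the $\sigma$-field of the first $n$ observations. Dividing all responses by $\kappa$ does not change the design, so in proofs we take $\kappa=1$ and $x^*=0$. With sums over $i\le n$, put

$$T_n=\sum Y_i,\qquad A_n=\sum X_i^2,\qquad D_n=\sum(X_i-\bar X_n)^2,\qquad \Delta_n=nD_n,$$

$$Q_n=\sum h_n(X_i)^2=\frac{T_n^2}n+b_n^2D_n,\qquad k_n=\frac1n+\frac{(X_{n+1}-\bar X_n)^2}{D_n},\qquad w_n=\frac{k_n}{1+k_n}.$$

The relevant scales are

$$r_n=\Big(\frac{\log n}{n}\Big)^{1/(2p)},\qquad d_n=\frac{nr_n^2}{\log n}=r_n^{2-2p},\qquad \gamma_n=\Big(\frac{\log\log n}{\log n}\Big)^{1/2}.$$

Positive constants $c,C$ may change from line to line. They may be random in pathwise arguments, but not in probability estimates. We write $u\asymp v$ if $cv\le u\le Cv$.

Almost surely $\varepsilon_n=O(\log n)$ and $\sum\varepsilon_i=O(\sqrt{n\log\log n})$. We also use the following bound of Lai and Wei (1982). If the $\chi_i$ are martingale differences with bounded conditional moments of some order above two, and the $u_i$ are predictable, then

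$$\sum_{i\le n}u_i\chi_i=O\big(\sqrt{P_n\log P_n}\big)\quad a.s.,\qquad P_n=2+\sum_{i\le n}u_i^2. \tag{2.2}$$

In particular, the strong law holds along $\mathcal G$ when $\mathcal G$ is infinite.

**Lemma 1** *Write $Y=Y_{n+1}$ and $e=h_n(X_{n+1})$. Then $\Delta_{n+1}=(1+k_n)\Delta_n$ and*

$$b_{n+1}=b_n+(1-w_n)(X_{n+1}-\bar X_n)(Y-e)/D_n, \tag{2.3}$$

$$Q_{n+1}=Q_n+w_nY^2+(1-w_n)(2Ye-e^2). \tag{2.4}$$

*If $b_n\neq0$, let $N_n=\sum(X_i-x_n)$ and $M_n=\sum(X_i-x_n)^2$. Then*

$$T_n=b_nN_n,\quad Q_n=b_n^2M_n,\quad \Delta_n=nM_n-N_n^2,\quad z_n^2\equiv\frac{n(x_n-\bar X_n)^2}{D_n}=\frac{T_n^2}{nQ_n-T_n^2}. \tag{2.5}$$

*On an assigned step $e=0$, $k_n=M_n/\Delta_n$, and*

$$b_{n+1}=b_n\Big(1-\frac{w_nT_nY}{Q_n}\Big),\qquad x_{n+1}=x_n-\frac{w_nY}{b_{n+1}},\qquad D_{n+1}=D_n\Big(1+\frac{z_n^2}{n+1}\Big). \tag{2.6}$$

*Finally, $\sum_{2\le i<n}w_iY_{i+1}^2\asymp\log n$ a.s.*

**Proof:** The first two identities are the usual least squares updates. The residual sum of squares $\sum Y_i^2-Q_n$ increases by $(1-w_n)(Y-e)^2$, which gives (2.4). Equations (2.5) and (2.6) follow from $h_n(x)=b_n(x-x_n)$ and $h_{n+1}(X_{n+1})=e+w_n(Y-e)$.

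The increments of $D_n$ are bounded, and they tend to zero if $D_n$ is bounded. In either case $k_n\to0$, so $\sum w_i\sim\log\Delta_n\asymp\log n$. Now apply (2.2) to $\varepsilon_i$ and to $\varepsilon_i^2-\sigma^2$, and use the boundedness of $f$.
□

**Remark 1** *Energy identities such as (2.4) are standard in adaptive regression and control (Lai and Wei (1982), Liu (2026)). Choosing a root so that the cross term vanishes is also the mechanism of defensive forecasting (Vovk, Takemura and Shafer (2005)). It does not require the model to be correct.*

## 3 Main Results

Fix a closed interval $I\subset B$ that has $x^*$ in its interior and contains no other root. Let $\mathcal E$ be the event that one of the following holds:

(a) $\mathcal G$ is finite and $X_n\in I$ for all large $n$;

(b) $p$ is odd, $I=B$, and $\liminf Q_n/n=0$.

Up to a null set, (a) contains the event $\{X_n\to x^*\}$. Case (b) is needed in section 4.

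### 3.1 The Scale of the Design

**Lemma 2** *Almost surely on $\mathcal E$ we have $Q_n\asymp\log n$, $A_n=O(nr_n^2)$, $m_n=o(n)$, and*

$$\sum_{i\le n}X_i^p=O(nr_n^p)\quad(p\text{ even}),\qquad\sum_{i\le n}X_i^{p+1}=O(\sqrt{A_n\log n})\quad(p\text{ odd}). \tag{3.1}$$

**Proof:** In case (a), lemma 1 gives $Q_n\asymp\log n$. If $p$ is even then $f(x)\ge cx^p$ on $I$, and $T_n\le\sqrt{nQ_n}$ yields (3.1). Hölder's inequality then bounds $A_n$.

Let $p$ be odd, and put $q_n=Q_n+\log n$ and $R_n=(q_n/n)^{1/(2p)}$. We have $xf(x)\ge cx^{p+1}$ on $I$, and $\sum X_iY_i=\sum X_ih_n(X_i)\le\sqrt{A_nQ_n}$. Hence (2.2) and Hölder's inequality give

$$\sum X_i^{p+1}\le C\sqrt{A_nq_n},\qquad A_n\le CnR_n^2. \tag{3.2}$$

This settles case (a). In case (b), the strong law along $\mathcal G$ and (3.2) give

$$\sum_{i\in\mathcal G,\ i\le n+1}(1+|Y_i|)\le CnR_n^{p+1}. \tag{3.3}$$

When $R_i$ is small, $\bar X_i$ is bounded away from the endpoints. If $X_{i+1}$ is then guessed, $h_i$ does not change sign on $B$, so $\sup_B|h_i|\le C|\bar Y_i|\le CR_i^p$. Consider a stretch of indices within $[n,2n]$ on which $R_i$ is small. By (3.3), the last terms of (2.4) on this stretch have total absolute value at most

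$$C\,(\max R_i)(\max q_i). \tag{3.4}$$

Take $\delta$ small and then $n$ large with $q_n\le\delta n$. Let $\varphi(j)=2\delta\sqrt{nj}$. If $q_i\le\varphi(i)$ for $n\le i\le j$, summing (3.4) over dyadic stretches gives

$$q_{j+1}\le\delta n+C\log j+C\delta^{1/(2p)}\varphi(j)\le\varphi(j+1).$$

By induction $R_j=O(j^{-1/(4p)})$. With $q_l^*=\max_{i\le2^l}q_i$, a second use of (3.4) gives

$$q^*_l\le Cl+C\sum_{s\le l}2^{-s/(4p)}q_s^*.$$

Thus $q_l^*=O(l)$, and the last terms of (2.4) are absolutely summable. So $Q_n\asymp\log n$, and (3.2) and (3.3) give the rest.
□

The next lemma shows that the mean response cannot stay at the level of the noise. This is where a multiple root differs from a simple one.

**Lemma 3** *Almost surely on $\mathcal E$, $T_n^2\ge nQ_n/4$ infinitely often.*

**Proof:** Otherwise $z_n^2\le1/3$ for large $n$. Then $x_n\to0$ and all late steps are assigned. By (2.6), $D_j\le D_n(j/n)^{1/3}$ for $j\ge n$. Since $\bar X_j\to0$, summing its increments gives

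$$|\bar X_n|\le\sum_{j\ge n}\frac{\sqrt{D_j/j}}{j+1}\le C\sqrt{D_n/n}.$$

Hence $A_n=O(D_n)$ and $X_n=O(n^{-1/3})$. As $p\ge2$, we get $\sum f(X_i)^2<\infty$. Therefore $T_n=O(\sqrt{n\log\log n})$, so $z_n\to0$ and $\log D_n=o(\log n)$. Now

$$b_nD_n=\sum X_if(X_i)+\sum X_i\varepsilon_i-\bar X_nT_n=o(\sqrt{D_n\log n})$$

by the Cauchy-Schwarz inequality and (2.2). Thus $Q_n=T_n^2/n+b_n^2D_n=o(\log n)$, contrary to lemma 2.
□

For probability estimates we need nonrandom constants. Fix integers $C_0$ and $n_0$.

**Definition 2** *A time $n$ is "regular" if*

- *$C_0^{-1}\log n\le Q_n\le C_0\log n$, $\ A_n\le C_0nr_n^2$, $\ m_n\le n/4$ and $|\varepsilon_n|\le\log^2n$;*
- *$x_n\in I$, unless $p$ is odd and $I=B$;*
- *$T_n\ge-\frac12\sqrt{nQ_n}$, if $p$ is even.*

*Let $\Omega'$ be the event that every $n\ge n_0$ is regular.*

By lemma 2, countably many events $\Omega'$ cover $\mathcal E$ up to a null set. We will use Lévy's zero-one law: for any event $H$ determined by the observations, $P(H\mid\mathcal F_n)\to1_H$ *a.s.*

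The triangle inequality gives $|\sqrt{M_n}-\sqrt n|x_n||\le\sqrt{A_n}$. So at regular times with $b_n\ne0$,

$$\Big|\,\sqrt{Q_n/n}\,/\,|b_n|-|x_n|\,\Big|\le\sqrt{C_0}\,r_n. \tag{3.5}$$

We can therefore fix $\beta>0$ such that, for large $n$ and regular $i\in[n,2n]$,

$$|b_i|\le3\beta r_n^{p-1}\quad\Longrightarrow\quad|x_i|\ge10\sqrt{C_0}\,r_n. \tag{3.6}$$

Call $n$ "remote" if $|b_n|\le\beta r_n^{p-1}$. By (3.5), a regular time that is not remote has $|x_n|\le Cr_n$.

**Lemma 4** *There is a $K_0$ such that the following hold at all large, regular, remote times $n$.*

*(i) If $p$ is even and $D_n\ge K_0\sqrt{n/\log n}$, then $P(\Omega'\mid\mathcal F_n)\le1/2$.*

*(ii) If $p$ is odd and $D_n\ge d_n$, then with conditional probability at least $1/5$, either $\Omega'$ fails or there is a regular $n'\in(n,2n]$ with $2\beta\le b_{n'}/r_n^{p-1}\le3\beta$.*

**Proof:** Put $\rho=\beta r_n^{p-1}$. Let $n'$ be the first $i>n$ that is irregular, has $|b_i|>2\rho$, or equals $2n$. On $\Omega'$ we have $n'<2n$. Otherwise at least $n/2$ assigned points would satisfy (3.6), giving $A_{2n}\ge50C_0nr_n^2$. Hence $|b_{n'}|>2\rho$ on $\Omega'$.

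(i) For $n\le i<n'$, (3.6) gives $z_i^2\ge81$. By (2.5) and regularity, $T_i>0$. Thus $\theta=w_iT_i/Q_i$ satisfies

$$0<\theta\le\frac{M_i}{iD_i}\sqrt{i/Q_i}\le Cx_i^2/K_0.$$

Since $|1-y|\le1-y+2|y|^{1+p/2}$ for all real $y$,

$$E\big(|1-\theta Y_{i+1}|\ \big|\ \mathcal F_i\big)\le1-\theta\big(f(x_i)-C\theta^{p/2}\big)\le1$$

when $K_0$ is large. By (2.6), $|b_i|$ stopped at $n'$ is a nonnegative supermartingale starting at most at $\rho$. This proves (i).

(ii) Now $b_i$ stopped at $n'$ is a submartingale. Indeed, on an assigned step its drift has the sign of $(x_i-\bar X_i)f(x_i)$, which is positive. For a guessed step, note that $w_i$, $\bar X_i$ and $\sup_B|h_i|$ tend to zero uniformly as $n\to\infty$. So $D_i$ times the drift in (2.3) tends to $\int xf\,d\nu>0$.

The increments of $b_i$ are at most $C(1+|\varepsilon_{i+1}|)/d_n$, and $1/d_n=O(\rho^2)$. The overshoot at $n'$ is therefore $o(\rho)$, both in mean and on $\Omega'$. Optional stopping gives $P(b_{n'}<-2\rho\mid\mathcal F_n)\le3/4+o(1)$, and (ii) follows.
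□

**Lemma 5** *Let $\Theta_n=D_n/d_n$. Almost surely on $\mathcal E$ there is an $\eta>0$ such that $\Theta_n$ is unbounded on $\{n:|x_n|\ge\eta r_n\}$.*

**Proof:** We work on $\mathcal E\cap\Omega'$. We first show that, for some $\eta>0$ and all large $n$,

$$T_n^2\ge nQ_n/4\quad\Longrightarrow\quad A_n\ge9\eta^2nr_n^2. \tag{3.7}$$

The premise implies $\sum|X_i|^p\ge cnr_n^p$. For odd $p$, (3.7) follows from (3.1) and Hölder's inequality.

For even $p$, split $\sum X_i^p$ into three parts. By (3.1), indices below $\delta n$ contribute at most $C\sqrt\delta\,nr_n^p$. Later points chosen at times that are not remote contribute at most $C_\delta r_n^{p-2}A_n$. By lemma 4(i) and Lévy's law, every late remote time $i$ has $D_i<K_0\sqrt{i/\log i}$. At such a time $X_{i+1}^p\le C(D_{i+1}-D_i)$, so these points contribute $O(\sqrt{n/\log n})=o(nr_n^p)$. Taking $\delta$ small proves (3.7).

Suppose the lemma fails for this $\eta$. Then for some integer $K$ and all large $n$,

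$$\Theta_n\ge K\quad\Longrightarrow\quad|x_n|<\eta r_n. \tag{3.8}$$

If $\Theta_n>2K$ eventually, then $A_n\le(2+o(1))\eta^2nr_n^2$. If $\Theta_n\le2K$ eventually, then $D_n=o(nr_n^2)$. In that case, summing $|\bar X_{2n}-\bar X_n|\le\sqrt{D_{2n}/n}$ over successive doublings gives $\bar X_n=o(r_n)$, so $A_n=o(nr_n^2)$. Both cases contradict lemma 3 and (3.7).

Hence there are infinitely many $n$ with $\Theta_n\le2K<\Theta_{n+1}$. Along them $\Theta_n\to2K$, so the step is assigned. Comparing $D_{n+1}/D_n$ with $d_{n+1}/d_n$ gives $z_n^2\ge1-1/p-o(1)>1/3$. By (3.7), $|\bar X_n|\ge(3\eta-o(1))r_n$.

Let $m=\lfloor n/\log n\rfloor$. For $n\le i\le n+m$ we have $\Theta_i\ge K$, so (3.8) applies. Throughout this window $|x_i-\bar X_i|\asymp r_n$ and $D_i\asymp d_n$. It follows that

$$k_i=O(1/m),\qquad Q_i=Q_n+O(1),\qquad Q_i-T_i^2/i=Q_iD_i/M_i=O(1).$$

Thus $T_{n+m}^2-T_n^2=O(n)$. Also $|T_i|\asymp\sqrt{n\log n}$, so $T_i$ keeps its sign and $T_{n+m}-T_n=O(\sqrt m)$. The values of $f$ contribute $O(mr_n^p)=O(\sqrt m)$ to this difference. Therefore

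$$m^{-1/2}(\varepsilon_{n+1}+\cdots+\varepsilon_{n+m})$$

is bounded along these $n$.

But each such $n$ is recognized before $\varepsilon_{n+1}$ is drawn. By the central limit theorem, the displayed quantity exceeds any fixed level with conditional probability bounded away from zero. The conditional Borel-Cantelli lemma, applied to disjoint windows, shows that it is *a.s.* unbounded. This is a contradiction.
□

### 3.2 A Differential Equation for the Rescaled Procedure

When $x_n\notin\{0,\infty\}$, define the state $Z_n=(S,J,W)$ as follows, dropping the index $n$:

$$S=\frac{x^{p-1}}b,\qquad J=\frac{x^pT}Q,\qquad W=\frac{x^{2p}b^2\Delta}{Q^2}.$$

By (2.5),

$$\tau\equiv W+J^2=\frac{nx^{2p}}Q,\qquad\Gamma\equiv WS^2=\frac{x^{4p-2}\Delta}{Q^2}.$$

On an assigned step put $\xi=wY_{n+1}/x^p$. With primes denoting new values, lemma 1 becomes $\Delta'=(1+k)\Delta$ and

$$\frac{b'}b=1-J\xi,\qquad\frac{x'}x=1-\frac{S\xi}{1-J\xi},\qquad\frac{Q'}Q=1+(1+k)W\xi^2,\qquad\frac{x^pT'}{Q}=J+(1+k)W\xi.$$

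For bounded $Z$ and small $\xi$ and $k$, the increments of $S,\ J,\ W,\ \log\Gamma,\ \log|x|$ are therefore, up to $O(\xi^2+k^2)$,

$$S(J-(p-1)S)\xi,\quad(W-pSJ)\xi,\quad W\big(k-2(pS+J)\xi\big),\quad k-(4p-2)S\xi,\quad-S\xi. \tag{3.9}$$

Moreover, with $\alpha=w/x^p$,

$$\xi=k\big(1+O(|x|+k)\big)+\alpha\varepsilon_{n+1},\qquad\alpha^2\le\frac{kS^2}{Q\Gamma},\qquad k=\frac{x^{2p}S^2}{Q\Gamma}=\frac{\tau}{nW}. \tag{3.10}$$

Thus $Q\Gamma$ is a signal-to-noise ratio. Following the differential equation method (Kushner and Yin (1997), Benaïm (1999)), we use $\sum k_i$ as time and replace $\xi$ by $k$:

$$\dot S=S(J-(p-1)S),\qquad\dot J=W-pSJ,\qquad\dot W=W(1-2pS-2J). \tag{3.11}$$

Let $\mathcal O=\{S\ge0,\ W\ge0\}$. The only equilibrium in its interior is $Z_*$, given by

$$S_*=\frac1{4p-2},\qquad J_*=(p-1)S_*,\qquad W_*=p(p-1)S_*^2.$$

Define

$$V=\big(J+pS-\tfrac12\big)^2+p(p-1)S^2+W-W_*\log\Gamma+\text{const},$$

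with the constant chosen so that $V(Z_*)=0$.

**Lemma 6** *Solutions of (3.11) starting in $\mathcal O$ remain there for all $t\ge0$. On the interior of $\mathcal O$, $V$ has compact sublevel sets and*

$$\dot V=-\Phi(S),\qquad\Phi(S)=p(p-1)(S-S_*)^2(S+S_*)/S_*.$$

*The point $Z_*$ attracts compact subsets of the interior uniformly and exponentially. As a function of the initial state, $\int_0^1\Phi(S(t))\,dt$ is continuous on $\mathcal O$ and vanishes only at $Z_*$.*

**Proof:** The planes $S=0$ and $W=0$ are invariant. On $\mathcal O$,

$$\dot\tau=W-2pS\tau\le(1-2pS)\tau \tag{3.12}$$

and $\dot S\le S\sqrt\tau$, so solutions are global. Compactness of the sublevel sets follows from $\log\Gamma=\log W+2\log S$.

Let $H=J+pS-\frac12$ and $q=p(p-1)$. Then $\dot H=W-qS^2$ and $\dot W=-2HW$, so

$$\frac d{dt}(H^2+qS^2+W)=qS^2(1-S/S_*),\qquad\frac d{dt}\log\Gamma=1-S/S_*.$$

Since $W_*=qS_*^2$, the formula for $\dot V$ follows.

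If $S\equiv S_*$ on a time interval, (3.11) forces $J=J_*$ and then $W=W_*$. This proves the last assertion, and LaSalle's principle gives global asymptotic stability in the interior. The linearization at $Z_*$ has characteristic polynomial $\lambda^3+\frac12\lambda^2+4W_*\lambda+W_*$. Its roots have negative real parts by the Routh-Hurwitz criterion.
□

A "block" starting at $n$ runs until $k_n+k_{n+1}+\cdots$ first reaches one. It is finite because $k_i\ge1/i$. The "drifts" are the five expressions in (3.9) with $\xi$ replaced by $k$.

**Definition 3** *Given a compact set $\mathcal K$ of states and $\delta>0$, a block is "good" if the following hold up to and including its end or the first exit from $\mathcal K$, whichever is earlier.*

- *Steps are assigned, $S$ and $x$ keep their signs, and $k_i,|\xi_i|\le\delta$.*
- *The change in each of $S,J,W,\log\Gamma,\log|x|$ is within $\delta$ of the sum of its drifts.*
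- *If the end is reached, $Q$ has increased by at least $\sigma^2/2$.*

**Lemma 7** *For each $\mathcal K$ and each small $\delta$ there is a $C$ with the following property. If $Z_n\in\mathcal K$ and $|x_n|\le1/C$, the block starting at $n$ is good with conditional probability at least $1-C(Q_n\Gamma_n)^{-2}$.*

**Proof:** We may assume that $\lambda=1/(Q_n\Gamma_n)$ is small. Stop at the end of the block, the first exit, or the first violation of definition 3. Before this time $Q$ is nondecreasing, and $\Gamma$ and $|x|$ change by bounded factors. By (3.10), $k_i\le C\lambda$ and $\sum\alpha_i^2\le C\lambda$.

By (3.9), each accumulated error consists of a martingale $\sum u(Z_i)\alpha_i\varepsilon_{i+1}$, with $u$ bounded, and a remainder

$$O\Big(|x_n|+\lambda+\sum\alpha_i^2\varepsilon_{i+1}^2\Big).$$

The last sum has second moment $O(\lambda^2)$. When it is small, so is every $\xi_i$, including the one at the stopping step. By Burkholder's inequality, the maxima of the martingales have fourth moments $O(\lambda^2)$.

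The same bound holds for the martingale part of $\sum w_iY_{i+1}^2$. Over a complete block its compensator is at least $\sigma^2(1-C\lambda)$. Markov's inequality finishes the proof.
□

Let $\mathcal T$ be the event that eventually all steps are assigned and $Z_n$ lies in the compact set $\{S>0,\ W>0,\ V\le3\}$. We need to reach this set from states arbitrarily close to the boundary of $\mathcal O$. This is possible because, on bounded sets of states, a large decrease in $V$ forces an increase in $\Gamma$, which in turn reduces the noise.

**Lemma 8** *(i) There is a $C$ such that if $S_n>0$, $V(Z_n)\le2$, $|x_n|\le1/C$ and $Q_n\ge C$, then with conditional probability at least $3/4$ no further step is guessed and $\mathcal T$ occurs.*

*For each $\eta>0$ there are $K$ and $c$ such that the following hold at large regular times with $\eta\le|x_n|/r_n\le1/\eta$ and $\Theta_n\ge K$.*

*(ii) If $S_n>0$, then with conditional probability at least $1/2$, either $\Omega'$ fails or $\mathcal T$ occurs.*

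*(iii) If $S_n<0$, then with conditional probability at least $1/2$, either $\Omega'$ fails or there is a regular remote time $n'\ge n$ with $\Theta_{n'}\ge c\Theta_n$.*

**Proof:** By Gronwall's inequality, a good block follows the solution of (3.11) to within $O(\delta)$ as long as both remain in a fixed bounded set.

(i) Take $\mathcal K=\{S>0,\ W>0,\ V\le3\}$. For small $\delta$, a good block starting in $\{V\le2\}$ stays in $\mathcal K$ and ends in $\{V\le2\}$ with a smaller $|x|$. Since $\Gamma$ is bounded below on $\mathcal K$, the probability that some block fails is at most $C\sum_{j\ge0}(Q_n+j\sigma^2/2)^{-2}$. This is at most $1/4$ for large $Q_n$.

For the other two parts, note that $Q\Gamma\asymp\Theta$ at regular times with $|x_n|\asymp r_n$. Also, by (3.5), states at regular times lie in a fixed closed set

$$\mathcal R=\big\{W\ge0,\ \ \big||S|-\sqrt\tau\big|\le C\tau^{(p-1)/(2p)}\big\}.$$

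The sublevel sets of $\tau$ in $\mathcal R$ are compact. Choose $\tau_1\ge1$, larger than every admissible initial value of $\tau$, such that $|S|\ge1$ on $\mathcal R\cap\{\tau\ge\tau_1\}$. We stop at the first irregular time, since $\Omega'$ then fails. At regular times with bounded $\tau$ we have $|x_i|=O(r_i)$, so lemma 7 applies.

(ii) Let $\mathcal K_0=\mathcal R\cap\mathcal O\cap\{\tau\le3\tau_1\}$. Let $\mathcal K$ be a ball containing the unit neighborhood of all solutions started in $\mathcal K_0$ and run for time two. A good block starting in $\mathcal K_0$ does not leave $\mathcal K$.

The corresponding solution stays close to $\mathcal R\cap\mathcal O$, so it has $S\ge1/2$ whenever $\tau\ge3\tau_1/2$. There $\dot\tau\le-\tau$ by (3.12). Hence $\tau(1)\le3\tau_1/2$, and the block ends in $\mathcal K_0$.

The function $V$ is a polynomial in $Z$ minus $W_*\log\Gamma$, and definition 3 controls $\log\Gamma$ directly. So the change in $V$ over the block is $-\int_0^1\Phi(S(t))\,dt+O(\delta)$, uniformly on $\mathcal K_0$. By lemma 6 and compactness, for small $\delta$ each good block that starts with $V>2$ lowers $V$ by at least a fixed positive amount.

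On $\mathcal K_0$ we have $V=-W_*\log\Gamma+O(1)$. After $j$ such blocks, therefore, $\Gamma\ge c\,e^{cj}\Gamma_n$. The probability of a failure before $V\le2$ is at most

$$C\sum_{j\ge0}(Q_n\Gamma_ne^{cj})^{-2}\le CK^{-2}.$$

Take $K$ large and apply (i).

(iii) Take $\mathcal K=\mathcal R\cap\{\tau\le\tau_2\}$, where $\tau_2\ge\tau_1$ is so large that regular times with $\tau>\tau_2$ are remote. While $S<0$, the drift of $\log\Gamma$ is at least $k$. Each complete good block thus raises $\log\Gamma$ by at least $1/2$, and the total failure probability is again at most $CK^{-2}$.

Since $\Gamma$ is bounded on $\mathcal K$, a sequence of good blocks must leave $\mathcal K$. At a regular exit time $\tau_2<\tau\le\tau_2+1$ and $Q\Gamma\ge Q_n\Gamma_n/2$. This time is remote and has $\Theta\ge c\Theta_n$.
□

### 3.3 The Convergence Theorem

**Theorem 1** *Assume (2.1). Almost surely on $\mathcal E$, and in particular on $\{X_n\to x^*\}$, the set $\mathcal G$ is finite, $X_n\to x^*$, the sign of $X_n-x^*$ is eventually constant, and*

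$$\frac{n\,f(X_n)^2}{\log n}=\frac{\sigma^2(p-1)}{4p}+O(\gamma_n). \tag{3.13}$$

*Consequently*

$$|X_n-x^*|\sim\Big(\frac{\sigma^2(p-1)}{4p\kappa^2}\cdot\frac{\log n}n\Big)^{1/(2p)}.$$

**Proof:** We first show that $\mathcal T$ occurs *a.s.* on $\mathcal E\cap\Omega'$. Let $H$ be the event that $\mathcal T$ occurs or $\Omega'$ fails. Fix a rational $\eta>0$, and consider a large regular $n$ with $|x_n|\ge\eta r_n$ and $\Theta_n$ sufficiently large.

Suppose $n$ is remote. If $p$ is even, lemma 4(i) applies because $d_n\ge\sqrt{n/\log n}$. If $p$ is odd, the time $n'$ of lemma 4(ii) has $S_{n'}>0$, $|x_{n'}|\asymp r_{n'}$ and $\Theta_{n'}\ge\Theta_n/2$, so lemma 8(ii) applies at $n'$. In both cases $P(H\mid\mathcal F_n)\ge1/10$.

Suppose $n$ is not remote. Then $|x_n|\asymp r_n$. Either lemma 8(ii) applies, or lemma 8(iii) leads to the remote case. Thus $P(H\mid\mathcal F_n)\ge1/20$ in every case. Lemma 5 supplies infinitely many such $n$ for some rational $\eta$, and Lévy's law gives $H$.

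On $\mathcal T$, (3.10) gives $k_n\asymp1/n$, $|x_n|\asymp r_n$ and $\alpha_n^2\asymp1/(n\log n)$. So $\xi_n\to0$, and $x_n$ eventually keeps its sign.

We next bound the errors on the range $2^l\le i\le2^{l+1}$. There $\sum(\xi_i^2+k_i^2)=O(1/l)$. The martingales in the proof of lemma 7 have coefficients $O((2^ll)^{-1/2})$, and by truncation we may take the constant to be nonrandom. The exponential maximal inequality with parameter $\sqrt{l\log l}$ shows that such a martingale exceeds $L\sqrt{\log l/l}$ in absolute value with probability at most $2l^{C-L}$. By the Borel-Cantelli lemma and Gronwall's inequality, $Z_i$ follows (3.11) to within $O(\gamma_n)$ over any fixed number of blocks starting at $n$.

By lemma 6, a fixed number of blocks suffices for the flow to halve the distance to $Z_*$. Iterating, and using the slow variation of $\gamma_n$, we obtain

$$Z_n=Z_*+O(\gamma_n). \tag{3.14}$$

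In particular,

$$\tau_n=\frac{p-1}{4(2p-1)}+O(\gamma_n),\qquad nk_n=\frac{\tau_n}{W_n}=2-\frac1p+O(\gamma_n).$$

The series $\sum k_n^2$ and $\sum k_nf(x_n)^2$ converge, so (2.4) gives

$$Q_n=\sigma^2\sum_{i<n}k_i+O(1)=\sigma^2\Big(2-\frac1p+O(\gamma_n)\Big)\log n.$$

Now (3.13) follows from $nx_n^{2p}=\tau_nQ_n$ and (2.1).
□

**Corollary 1.1** *Define*

$$\hat p_n=\Big(1-\frac{n(X_{n+1}-\bar X_n)^2}{D_n}\Big)^{-1},\qquad\hat x_n=X_{n+1}+(2\hat p_n-1)(X_{n+1}-\bar X_n).$$

*Almost surely on $\mathcal E$,*

$$\hat p_n=p+O(\gamma_n),\qquad|\hat x_n-x^*|=O(r_n\gamma_n)=o(n^{-1/(2p)}).$$

**Proof:** By (2.5) and (3.14),

$$z_n^2=\frac{J^2}W=1-\frac1p+O(\gamma_n),\qquad\frac{\bar X_n-x_n}{x_n}=\frac{JS}\tau=\frac1{2p-1}+O(\gamma_n).$$

Substitute these in the definitions. The last equality in the corollary holds because $p\ge2$.
□

**Corollary 1.2** *Almost surely on $\mathcal E$, the cluster point property holds: $x^*$ is the only cluster point of the design, and*

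$$\lim_{\delta\to0}\limsup_n\sup_{|y-x^*|<\delta}|h_n(y)-f(y)|=0.$$

**Proof:** We have $b_n=x_n^{p-1}/S_n\to0$ and $x_n\to0$, so $h_n\to0$ uniformly on $B$. The function $f$ is continuous and vanishes at $x^*$.
□

## 4 Procedures That Converge with Probability One

### 4.1 Odd Multiplicity

Let $\ell$ be the line minimizing $\int(f-\ell)^2d\nu$. It is the limit of $h_n$ when every setting is guessed.

**Theorem 2** *Assume (2.1) with $p$ odd. Suppose $x^*$ is the only root in $B$, and $\ell f>0$ at both endpoints. Then the conclusions of theorem 1 and its corollaries hold with probability one.*

**Proof:** By case (b) of $\mathcal E$, it suffices to exclude the event $\liminf Q_n/n>0$. In our normalization $f$ and $\ell$ are negative at $a_-$ and positive at $a_+$.

Assigned steps contribute $O(\log n)$ to $Q_n$, and a guessed step contributes at most $Y^2$. On the event in question, therefore, $m_n\ge cn$. It follows that

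$$D_n\asymp n,\qquad w_n\asymp1/n,\qquad\sup_B|h_n|\asymp1,\qquad\sup_B|h_{n+1}-h_n|=O(\log n/n).$$

Whenever $x_n\in B$ we have $|b_n|\asymp1$, and by (2.6),

$$x_{n+1}-x_n=-\frac{w_n}{b_n}f(x_n)-\frac{w_n}{b_n}\varepsilon_{n+1}+O(n^{-2}\log^2n).$$

Summed over assigned steps, the last two terms form convergent series.

Each run of consecutive assigned steps is finite. A late run begins and ends within $o(1)$ of an endpoint, and $b_n$ keeps its sign during the run. Near both endpoints the drift points inward if $b_n>0$ and outward if $b_n<0$. To move a fixed distance from the endpoints and then return, the run would have to cross a fixed interval against the drift, which is impossible for late runs. So the distance from the assigned points to $\{a_-,a_+\}$ tends to zero.

Consequently no subsequential limit of $h_n$ vanishes in the interior of $B$, and $h_n(0)$ eventually keeps its sign. By symmetry, suppose every limit line is positive in the interior.

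Take a subsequence along which $h_n\to h$ and the empirical distribution of the design converges. Its limit is $\lambda\nu+\lambda_-\delta_{a_-}+\lambda_+\delta_{a_+}$ with $\lambda>0$. The limiting normal equations, tested against $h-\ell$, give

$$\lambda\int(h-\ell)^2d\nu+\sum_\pm\lambda_\pm\,(h-\ell)(a_\pm)\,(h-f)(a_\pm)=0. \tag{4.1}$$

Since $h(a_-)\ge0>\ell(a_-)$, the integral is positive. The term at $a_-$ is nonnegative. If $h(a_+)=0$, the term at $a_+$ is also nonnegative, which is impossible. Thus no limit line vanishes at $a_+$. Then only finitely many assigned points lie near $a_+$, so $\lambda_+=0$, and (4.1) is again impossible.
□

For example, let $f(x)=x^3$ on $[-10,10]$, with uniform guesses. Then $\ell(x)=60x$, and the unmodified procedure satisfies

$$|X_n|\sim\Big(\frac{\sigma^2\log n}{6n}\Big)^{1/6}\quad a.s.$$

**Remark 2** *For monotone $f$, the endpoint condition says exactly that $\ell$ has a root in the interior of $B$. Some such condition is needed. Suppose $\ell$ has no root in $B$ and the noise has a positive density. With positive probability, a long initial set of guesses is spread approximately according to $\nu$, with responses so close to $\ell$ that none of the fitted lines has a root in $B$. By the strong law there is then a positive probability that all later lines stay near $\ell$, so that every setting is guessed.*

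### 4.2 Arbitrary Multiplicity

Remark 2 applies to $f(x)=x^2$ on $[-1,1]$ with uniform guesses. So a unique root of even multiplicity can be missed. We show that a restart rule removes this possibility.

**Theorem 3** *Assume (2.1), and suppose the noise has a positive density on the real line. With positive probability, no setting after the second is guessed and $X_n\to x^*$.*

**Proof:** It suffices to reach a state covered by lemma 8(i) with positive probability and without further guesses. Let $y_i=\min(\delta,ai^{-1/(2p)})$, where $0<\delta<a_+$ and $a>0$. For the design $X_i=y_i$, Riemann sums give

$$\frac{N_n}{nx_n}\to\frac1{2p-1},\qquad\frac{M_n}{nx_n^2}\to\frac1{(p-1)(2p-1)}.$$

These ratios equal $JS/\tau$ and $S^2/\tau$, and the limits are their values at $Z_*$. Together with $S$, they determine $Z$.

The first two responses can be chosen to place $x_2$ anywhere. By (2.6), $x_{i+1}$ is a nonconstant fractional linear function of $Y_{i+1}$, so it takes every real value with at most one exception. Hence, for each $n$, some responses produce a design arbitrarily close to $y_1,\ldots,y_{n+1}$.

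Multiplying all responses by a nonzero constant preserves the design, so we may arrange that $S_n=S_*$. For large $n$, the state $Z_n$ is then close to $Z_*$, $x_n$ is small, and $Q_n=nx_n^{2p}/\tau_n\ge ca^{2p}$. Choose $a$ large and then $n$ large. The hypotheses of lemma 8(i) hold on an open neighborhood of these values of $(X_1,X_2,Y_1,\ldots,Y_n)$, and that neighborhood has positive probability.
□

**Corollary 3.1** *Modify the procedure as follows: whenever the fitted line has no root in $B$, discard the data and begin again with two guesses. Under the conditions of theorem 3, if $x^*$ is the only root in $B$, then there are a.s. finitely many restarts. The conclusions of theorem 1 and its corollaries hold a.s. for the final run.*

**Proof:** The runs are independent copies of the original procedure, each stopped at its first guess after the second setting. By theorem 3, each is infinite with the same positive probability. An infinite run satisfies case (a) of $\mathcal E$ with $I=B$.
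□

## 5 Discussion

The source of the limit law is identity (2.4). Sampling at the root of the fit forces the explained sum of squares to grow like $\sigma^2\log\Delta_n$. By lemma 3, noise alone cannot supply this amount at a multiple root. The procedure therefore lags behind the root, at the distance where $f$ supplies it. The residual is of order $\sqrt{\log n/n}$, which exceeds its fluctuations, and so the root is eventually never crossed. Summing (3.13) gives the cumulative cost

$$\sum_{i\le n}f(X_i)^2\sim\frac{\sigma^2(p-1)}{8p}\log^2n.$$

For comparison, the adaptive schemes of Lai and Robbins (1979) have cost $\sigma^2\log n$ at a simple root.

By (2.6), the procedure is a Robbins-Monro recursion with gain $w_n/b_{n+1}$. By (3.14), this gain has magnitude of order

$$n^{-(p+1)/(2p)}(\log n)^{-(p-1)/(2p)}.$$

The exponent $(p+1)/(2p)$ is the one that optimizes the bound of Yu, Banerjee and Ritov (2026) for averaged stochastic approximation when $p$ is known. The natural procedure finds it unaided. Corollary 1.1 then plays the role of the classical extrapolation of Newton's method at a multiple root, where a regular one-sided approach also reveals the multiplicity and the limit.

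Our results are asymptotic, and $\gamma_n$ decreases slowly, so we make no claim about small samples. Two problems remain open. Theorems 1 and 3 allow $f$ to have other roots, but our probability-one statements assume a unique root. We also do not know the corresponding law for a system of equations with a singular Jacobian.
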